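# A short proof of the rates and support recovery of Byzantine-robust distributed sparse *M*-estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**
When data are shared among many machines, some machines may return arbitrary messages. Tu, Liu and Mao (2023) proposed the SLARD method for sparse *M*-estimation in this setting. They gave convergence rates and support recovery guarantees, treating smooth and non-smooth losses separately. We prove all of these results by one induction based on four elementary lemmas, with the same rates, tuning parameters and growth conditions. The median is analysed only at the true parameter, and the error in the estimated curvature is absorbed by moving the centre of the lasso problem. No cone or restricted eigenvalue argument is needed. We also show that the printed statements need two corrections: a third moment of the score is required, and for non-smooth support recovery the penalty constant must depend on the constant in the initial rate.

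**Keywords** Byzantine robustness · *M*-estimation · Median-of-means · Support recovery

## 1 Introduction

Large data sets are often held by many worker machines that exchange short messages with a master. A worker that breaks down or is attacked may report anything, which is known as a Byzantine failure (Lamport et al. 1982). One such report can ruin an average. A common remedy is to aggregate by the median instead (see, *e.g.*, Yin et al. 2018; Minsker 2019; Tu et al. 2021).

We consider the linear model

$$Y=X^{\mathrm T}\beta^*+\epsilon,$$

where $\epsilon$ is independent of $X\in\mathbb R^p$ and $\beta^*$ has support $S$ of size $s\ge1$. Each of the machines $\mathcal H_0,\dots,\mathcal H_m$ holds $n$ of the i.i.d. observations. The master $\mathcal H_0$ is honest. At most $\alpha_nm$ workers are Byzantine, and their messages may depend on all the data.

For this model, Tu et al. (2023), henceforth TLM, introduced the Square Loss Approximated Robust Distributed (SLARD) method. Their Theorems 1–4 and Corollaries 1–2 bound its $\ell_2$ and $\ell_\infty$ errors and show that it selects no false variables. The closest earlier analysis is that of Chen et al. (2020), for quantile regression without Byzantine machines. It derives the $\ell_2$ rate from a compatibility condition on a cone and treats support recovery separately. Later work concerns other estimators. Wang et al. (2026a) use separate propositions for the one-step error and for the sparsity of the iterates. Wang et al. (2026b) use a cone argument for softmax regression, and Wu et al. (2026) use sparse eigenvalue bounds for regression with missing covariates. We know of no second proof of the theorems of TLM.

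In this paper, we obtain those theorems together from three observations.

1. Up to a small uniform error, the honest gradients are the same linear function of $\beta-\beta^*$, with different intercepts. The median therefore needs a probabilistic analysis only at $\beta^*$.
2. A wrong curvature estimate is a wrong step length. It moves the target of the step to another vector supported on $S$. If the lasso is centred at that vector, the penalty need not dominate the curvature error, and a crude single-machine bound on that error suffices.
3. The optimality conditions on $S$, compared directly with the population covariance, give the support inclusion and both error bounds at once. This removes the cone, the restricted eigenvalues, the inverse sample covariance and the sample irrepresentable condition. It also keeps every iterate in one fixed $s$-dimensional space.

The tools are classical. Combining the Berry–Esseen and Hoeffding inequalities for a median of means follows Minsker (2019) and Yin et al. (2018). As we recall it, the comparison of a median with quantiles at the true parameter already occurs in Tu et al. (2021), and we do not claim it as new. The exponential inequality (7) is of the type used by Cai and Liu (2011), and Lemma 4 is a form of the primal–dual witness of Wainwright (2009). Our contribution is the recentring and the reduction to a single argument.

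The proofs of TLM are in an online supplement that we have not seen. Our comparison rests on the related analyses above and on their main text, which separates the two kinds of loss and refers to a Lemma 8.

### 1.1 Paper organization and notations

Section 2 recalls the method. Section 3 states the results and relates them to the statements of TLM, and Section 4 concludes. Appendices A and B contain the proof. Appendix C concerns the two corrections.

We write $|v|_q$ for the $\ell_q$ norm, $\|\cdot\|_\infty$ for the maximum absolute row sum, and $\mathbb R^S$ for the vectors supported in $S$. For a function $Z$ of one observation, $P_jZ$ is its average over $\mathcal H_j$. Put $\Sigma=\mathbb EXX^{\mathrm T}$, $\widehat\Sigma=P_0XX^{\mathrm T}$ and

$$\tau=\frac{s\log n}{n},\qquad a=\frac{\alpha_n\sqrt s}{\sqrt n}+\sqrt{\frac{s\log n}{mn}},\qquad \mathfrak G(Z,\eta)=\mathbb E\{Z^2e^{\eta|Z|}\}.$$

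Limits are taken as $n\to\infty$, with the loss and the law of $\epsilon$ fixed. The positive constants $c,C$ do not depend on $m,n,p,s$. Suprema are assumed to be measurable.

## 2 The SLARD method

Let $\mathcal L$ be a convex loss with subgradient $\psi=\mathcal L'$. The function $\psi$ has finitely many jumps, of sizes $\Delta_1,\dots,\Delta_K$ at $x_1,\dots,x_K$. Between them it is absolutely continuous, with derivative $\psi'\ge0$. The curvature, called $H(0)$ by TLM, is

$$H=\mathbb E\psi'(\epsilon)+\sum_{k=1}^K\Delta_kf(x_k),$$

where $f$ is the density of $\epsilon$. For a smooth loss, $K=0$ and no density is needed.

Round $t$ starts from $\widehat\beta^{(t-1)}$. With $u=\widehat\beta^{(t-1)}-\beta^*$, the observed residual is $\epsilon-X^{\mathrm T}u$. Given a kernel $\mathcal K$ and a bandwidth $h_t$, an honest machine first reports

$$\widehat H_j=P_j\psi'(\epsilon-X^{\mathrm T}u)+\sum_{k=1}^K\frac{\Delta_k}{h_t}P_j\mathcal K\Big(\frac{\epsilon-X^{\mathrm T}u-x_k}{h_t}\Big).$$

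The master broadcasts the median $\widehat H$ of the $m+1$ reports. An honest machine then reports $-\widehat H^{-1}P_j\{X\psi(\epsilon-X^{\mathrm T}u)\}$. The master takes the coordinate-wise median $\widetilde g$ of these reports and computes

$$\widehat\beta^{(t)}=\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \tfrac12\beta^{\mathrm T}\widehat\Sigma\beta-\beta^{\mathrm T}\big(\widehat\Sigma\widehat\beta^{(t-1)}-\widetilde g\big)+\lambda_t|\beta|_1.\tag{1}$$

## 3 Theoretical properties

Call a family $\{Z_u:u\in\mathbb R^p\}$ *regular* if there are constants $\eta,L>0$ and $\nu\ge0$ such that, for all $u$ and all $d>0$,

$$\mathfrak G(Z_u-Z_0,\eta)\le L|u|_2,\qquad \mathfrak G\Big(\sup_{|v-u|_2\le d}|Z_v-Z_u|,\eta\Big)\le Ln^\nu d.\tag{2}$$

TLM assume the second inequality with $\nu=0$, which implies both.

### 3.1 Theoretical results for smooth loss

**Assumption A** *For some $c,C$, we have $\sup_{|v|_2=1}\mathbb E\exp\{c(X^{\mathrm T}v)^2\}\le C$.*

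**Assumption B** *For constants $\rho>0$ and $\delta_0\in(0,1)$, the eigenvalues of $\Sigma$ lie in $[\rho,\rho^{-1}]$ and $\|\Sigma_{S^c\times S}\Sigma_{S\times S}^{-1}\|_\infty\le1-\delta_0$.*

**Assumption C** *We have $|\widehat\beta^{(0)}-\beta^*|_2=O_{\mathbb P}(r_n)$ and $\mathbb P(\widehat\beta^{(0)}\in\mathbb R^S)\to1$.*

**Assumption D** *The family $\psi'(\epsilon-X^{\mathrm T}u)$ is regular, and $\mathbb E|\psi'(\epsilon-X^{\mathrm T}u)-\psi'(\epsilon)|\le C\,\mathbb E|X^{\mathrm T}u|$ for all $u$. Also $\mathbb E\{X\psi(\epsilon)\}=0$.*

**Assumption M** *We have $H>0$ and $\mathbb E|\psi(\epsilon)|^3<\infty$.*

**Assumption S** *The function $\psi$ is Lipschitz. For constants $\gamma_0>0$ and $\delta_1\in(0,1/2)$,*

$$\max\{ms\log n,\ s^3\log n\}=o(n),\quad p=O(n^{\gamma_0}),\quad r_n=O(\tau^{1/2}),\quad\alpha_n<\tfrac12-\delta_1.$$

Assumptions A–D and S follow from those with the same labels in TLM. Assumption M is not on their list. Its first part is implicit there, since the method divides by $H$. Its second part cannot be omitted, by Proposition 1 below. It is automatic when $\psi$ is bounded, so Cauchy noise is allowed for the Huber and absolute deviation losses.

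**Theorem 1** *Suppose Assumptions A–D, M and S hold. Fix the number of rounds $T$ and set*

$$b_t=\frac{\alpha_n\sqrt s}{\sqrt n}+\sqrt{\frac{s\log n}{mn}}+r_n\Big(\frac{s^2\log n}{n}\Big)^{t/2},\qquad\lambda_t=\frac{C_0b_t}{\sqrt s}.\tag{3}$$

*For each $A_0\ge1$ and each sufficiently large constant $C_0$, there is a constant $C$ for which the following holds outside an event of probability $o(1)$. If $|\widehat\beta^{(0)}-\beta^*|_2\le A_0r_n$, then for $1\le t\le T$ problem (1) has a unique solution, and*

$$\operatorname{supp}(\widehat\beta^{(t)})\subseteq S,\tag{4}$$

$$|\widehat\beta^{(t)}-\beta^*|_2\le Cb_t,\qquad|\widehat\beta^{(t)}-\beta^*|_\infty\le C\big\|\Sigma_{S\times S}^{-1}\big\|_\infty\frac{b_t}{\sqrt s}.\tag{5}$$

The case $t=1$ gives Theorems 1 and 2 of TLM, and general $t$ gives their Corollaries 1 and 2. The support is recovered exactly when $\min_{l\in S}|\beta_l^*|$ exceeds the second bound in (5).

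**Remark 1** Under Assumption S, the last term of $b_2$ is $O(s\tau^{3/2})=o(\tau)=o(a)$. Two rounds therefore reach the final rate $a$. The sufficient number given by TLM exceeds six.

### 3.2 Theoretical results for non-smooth loss

For either kind of loss, define the gradient increments

$$G_{l,u}=X_l\{\psi(\epsilon)-\psi(\epsilon-X^{\mathrm T}u)\},\qquad1\le l\le p.$$

**Assumption E** *The density $f$ is bounded and Lipschitz.*

**Assumption F** *The kernel $\mathcal K$ is Lipschitz, vanishes outside $(-1,1)$ and has integral one.*

**Assumption NS** *The families $\{G_{l,u}\}_u$ are regular, with constants that do not depend on $l$. For constants $\gamma_0>0$ and $\delta_1\in(0,1/2)$,*

$$s^3m\log n=o(n),\quad p=O(n^{\gamma_0}),\quad r_n=O(\tau^{1/3}),\quad\alpha_n<\tfrac12-\delta_1.$$

These again follow from the corresponding assumptions of TLM, who require $s^3m\log n=o(n^{\gamma_1})$ for some $\gamma_1<1$.

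**Theorem 2** *Suppose Assumptions A–F, M and NS hold. Fix $T$ and any $C_1>0$, and set*

$$b_t=\frac{\alpha_n\sqrt s}{\sqrt n}+\sqrt{\frac{s\log n}{mn}}+r_n^{2^{-t}}\Big(\frac{s^2\log n}{n}\Big)^{1-2^{-t}},\qquad\lambda_t=\frac{C_0b_t}{\sqrt s},\qquad h_t=C_1b_{t-1}.\tag{6}$$

*Then the conclusion of Theorem 1 holds with this $b_t$.*

This gives Theorems 3 and 4 of TLM. Their Theorem 4 prints $r_n^{-2^{-t}}$ in place of the smaller $r_n^{2^{-t}}$.

**Remark 2** Allowing $\nu>0$ matters when $p\to\infty$. For the Huber and absolute deviation losses, the supremum in (2) is nonzero only if $\epsilon$ lies in a set of length at most $4d|X|_2$. If the noise has a bounded density, (2) therefore holds with $\nu=\gamma_0/2$. Appendix C shows that for these losses $\nu=0$ forces $p$ to be bounded.

### 3.3 Relation to the original statements

By Assumption C, the event $|\widehat\beta^{(0)}-\beta^*|_2\le A_0r_n$ has probability close to one for large $A_0$. Thus (5) gives the $O_{\mathbb P}$ bounds of TLM. They do not say whether their "sufficiently large" $C_0$ may depend on $A_0$. The next result settles this point and the role of the third moment. It is not used in the proof of the theorems.

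**Proposition 1**

1. *Theorem 1 is false if the third moment in Assumption M is replaced by any lower moment, even when $\nu=0$.*
2. *If $\nu=0$, as in TLM, then $C_0$ can be chosen independently of $A_0$ in Theorem 1, and also for the bounds (5) in Theorem 2.*
3. *For the inclusion (4) in Theorem 2, $C_0$ cannot be chosen independently of $A_0$, even when $\nu=0$.*

## 4 Concluding remarks

The guarantees for SLARD follow from a net bound, a count of machines at $\beta^*$, a scalar expansion and one deterministic lasso lemma. The two kinds of loss differ in the kernel term and in the variance of the gradient increments. At distance $R$ from $\beta^*$, this variance is of order $R^2$ for a smooth loss and $R$ for a non-smooth loss, which produces the rates (3) and (6). We have not addressed the question, raised by TLM, of whether a Byzantine-robust method can attain the faster rate for non-smooth losses.

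## Appendix A Technical lemmas

Throughout, the assumptions of either theorem hold and $n$ is large. In both cases $m\tau\to0$ and $s^2\tau\to0$.

We quote two standard results.

- *Berry–Esseen* (Feller 1971, XVI.5). The distribution function of a standardized sum of $n$ i.i.d. centred variables $Z_i$ is within $3\mathbb E|Z_1|^3/\{(\mathbb EZ_1^2)^{3/2}\sqrt n\}$ of the standard normal distribution function $\Phi$.
- *Hoeffding* (1963). The mean of $k$ independent indicators falls at least $y$ below its expectation with probability at most $e^{-2ky^2}$.

We also use the following bound. If $\mathfrak G(Z,\eta)\le\sigma^2$, then for $x>0$,

$$\mathbb P\Big(|P_jZ-\mathbb EZ|>2\sigma\sqrt{\frac xn}+\frac{x}{\eta n}\Big)\le2e^{-x}.\tag{7}$$

Indeed, $e^y\le1+y+y^2e^{|y|}$ gives $\mathbb Ee^{z(Z-\mathbb EZ)}\le e^{z^2\sigma^2}$ for $|z|\le\eta$. Now apply the Chernoff bound with $|z|=\min\{\eta,\sigma^{-1}\sqrt{x/n}\}$.

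**Lemma 1** *Let $U$ be a ball of radius at most one in $\mathbb R^S$, let $d=n^{-\nu-3}$, and let $\sigma^2\ge\tau$. Put $F_u=\sup\{|Z_v-Z_u|:v\in U,\ |v-u|_2\le d\}$. Suppose that $\mathfrak G(Z_u,c)\le C\sigma^2$ and $\mathfrak G(F_u,c)\le Cn^{-2}$ for all $u\in U$. Then for each fixed $B$ there is $C'$ such that, with probability at least $1-n^{-B}$,*

$$\max_j\sup_{u\in U}|P_jZ_u-\mathbb EZ_u|\le C'\sigma\sqrt\tau.$$

*Proof* Take a $d$-net of $U$ with at most $(3/d)^s$ points. Apply (7) to $Z_u$ and $F_u$ at every net point and on every machine, with $x$ a large multiple of $s\log n$. If $v$ is within $d$ of the net point $u$, then

$$|(P_j-\mathbb E)Z_v|\le|(P_j-\mathbb E)Z_u|+|(P_j-\mathbb E)F_u|+2\mathbb EF_u\le C(\sigma\sqrt\tau+\tau+n^{-1}).$$

Finally, $n^{-1}\le\tau\le\sigma\sqrt\tau$. ∎

**Lemma 2** *With probability tending to one, for each $l\le p$ and each sign, more than $(\frac12+\alpha_n)(m+1)$ indices $j$ satisfy $\pm P_j\{X_l\psi(\epsilon)\}\le Ca/\sqrt s$.*

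*Proof* We may assume that $\psi(\epsilon)$ is not almost surely zero. By independence, $X_l\psi(\epsilon)$ has variance $\sigma_l^2\in[c,C]$ and a bounded third absolute moment. Its mean is zero. Let $y=\sqrt{(\gamma_0+1)\log n/m}$.

Suppose first that $y\le\delta_1/4$. Then $\frac12+\alpha_n+2y\le1-\delta_1/2$, so

$$x:=\Phi^{-1}(\tfrac12+\alpha_n+2y)\le C(\alpha_n+y).$$

Since $n^{-1/2}=o(y)$, Berry–Esseen shows that $\pm P_j\{X_l\psi(\epsilon)\}\le\sigma_lx/\sqrt n$ has probability at least $\frac12+\alpha_n+y$. By Hoeffding, the claim fails with probability at most $2pe^{-2my^2}\to0$.

Otherwise $m=O(\log n)$. By Markov's inequality, with probability tending to one all observations have $|\psi(\epsilon_i)|\le n^{2/5}$. We may thus replace $X_l\psi(\epsilon)$ by $Z=X_l\psi(\epsilon)\mathbb I\{|\psi(\epsilon)|\le n^{2/5}\}$, which satisfies $|\mathbb EZ|\le Cn^{-4/5}$ and $\mathfrak G(Z,n^{-2/5})\le C$. By (7) with $x=B\log n/m$, each machine has $|P_jZ|>C\sqrt{x/n}$ with probability at most $2e^{-x}$. The probability that at least $\delta_1(m+1)$ machines do so is at most $4^{m+1}n^{-\delta_1B}$. This is $o(1/p)$ for a large constant $B$. The claim follows because $1-\delta_1>\frac12+\alpha_n$. ∎

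**Lemma 3** *We have $\mathbb Ee^{c\psi'(\epsilon)}\le C$, and $|\mathbb EG_{l,u}-H(\Sigma u)_l|\le C|u|_2^2$ for all $l$ and $u$.*

*Proof* Let $X_1$ be the first coordinate of $X$. Since $\mathbb EX_1^2\ge\rho$ and $\mathbb EX_1^4\le C$, there is $c_1>0$ such that $\mathcal E=\{c_1\le|X_1|\le1/c_1\}$ has probability at least $c_1$. As $\psi$ is nondecreasing, on $\mathcal E$ we have

$$\psi'(\epsilon)\le c_1^{-2}X_1\{\psi(\epsilon)-\psi(\epsilon-X_1)\}+\int_0^1|\psi'(\epsilon)-\psi'(\epsilon-zX_1)|\,dz.$$

The first term has a bounded exponential moment by Assumption S or NS. So has the second, by Assumption D and Jensen's inequality. Since $\mathcal E$ is independent of $\epsilon$, the first claim follows.

Let $\omega(y)=\mathbb E|\psi'(\epsilon-y)-\psi'(\epsilon)|$. Assumption D gives $\mathbb E\omega(zX_1)\le C|z|$. Integrate this over $|z|\le|x|/c_1$, restrict to $\mathcal E$, and substitute $y=zX_1$. The result is $\int_{|y|\le|x|}\omega(y)\,dy\le Cx^2$. Hence, uniformly in $x\in\mathbb R$,

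$$\mathbb E\{\psi(\epsilon)-\psi(\epsilon-x)\}=\int_0^x\Big\{\mathbb E\psi'(\epsilon-y)+\sum_k\Delta_kf(x_k+y)\Big\}dy=Hx+O(x^2).$$

Put $x=X^{\mathrm T}u$, multiply by $X_l$, and use $\mathbb E\{|X_l|(X^{\mathrm T}u)^2\}\le C|u|_2^2$. ∎

**Lemma 4** *Let $Q$ be a quadratic function with Hessian $\widehat\Sigma$. Let $\lambda>0$, $\beta^\circ\in\mathbb R^S$ and $w=\nabla Q(\beta^\circ)$. Suppose that*

$$|w|_\infty\le\frac{\delta_0\lambda}4,\qquad|(\widehat\Sigma-\Sigma)v|_\infty\le\frac{\rho\delta_0}{16\sqrt s}|v|_2\quad\text{for all }v\in\mathbb R^S.$$

*Then $Q+\lambda|\cdot|_1$ has a unique minimizer $\beta^\circ+v$ over $\mathbb R^p$, and*

$$v\in\mathbb R^S,\qquad|v|_2\le4\sqrt s\lambda/\rho,\qquad|v|_\infty\le2\|\Sigma_{S\times S}^{-1}\|_\infty\lambda.$$

*Proof* On $\mathbb R^S$ we have $v^{\mathrm T}\widehat\Sigma v\ge\rho|v|_2^2/2$, so there is a unique minimizer $\beta^\circ+v$ over $\mathbb R^S$. The gradient of $Q$ there, $z=\widehat\Sigma v+w$, satisfies $|z_S|_\infty\le\lambda$. Thus

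$$\rho|v|_2^2/2\le v^{\mathrm T}(z-w)\le2\lambda\sqrt s\,|v|_2,$$

which is the $\ell_2$ bound. The two hypotheses now give $|z-\Sigma v|_\infty\le\delta_0\lambda/2$. Hence $|\Sigma_{S\times S}v_S|_\infty\le(1+\delta_0/2)\lambda$, which gives the $\ell_\infty$ bound. By Assumption B,

$$|z_{S^c}|_\infty\le(1-\delta_0)(1+\delta_0/2)\lambda+\delta_0\lambda/2<\lambda.$$

By convexity, the objective at any $\beta\in\mathbb R^p$ exceeds its value at $\beta^\circ+v$ by at least $\sum_{l\notin S}(\lambda-|z_l|)|\beta_l|$. So $\beta^\circ+v$ is the only global minimizer. ∎

## Appendix B Proof of Theorems 1 and 2

Let $\chi=0$ in Theorem 1 and $\chi=1$ in Theorem 2. Write $b_t=a+r_{n,t}$, so that $r_{n,0}=r_n$, and put

$$\theta_t=\sqrt s\,b_{t-1}(b_{t-1}+\sqrt\tau)/b_t.$$

The growth conditions give $\tau=o(a)$, $a\le2\sqrt\tau$ and $b_t\to0$. They also give

$$\chi\sqrt{s\tau b_{t-1}}\le b_t,\qquad\theta_1=O(1),\qquad\theta_t=o(1)\quad(t\ge2).\tag{8}$$

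In the smooth case $b_{t-1}=O(\sqrt\tau)$, so $\theta_t=O(\sqrt{s\tau}\,b_{t-1}/b_t)=O(\sqrt{s\tau}+r_{n,t}/b_t)$. For $t\ge2$ we have $r_{n,t}=O(s\tau^{3/2})=o(\tau)$, which proves (8).

In the non-smooth case $s\tau=o(a)$, so $\sqrt{s\tau b_{t-1}}\le\sqrt{s\tau a}+r_{n,t}\le b_t$. It follows that $\theta_t\le(b_{t-1}^3/\tau)^{1/2}+b_{t-1}^{1/2}$. Here $b_0=O(\tau^{1/3})$. For $t\ge1$ we have $b_t=o(\tau^{1/3})$, because $r_{n,t}$ is a weighted geometric mean of $r_n$ and $s\tau=o(\sqrt\tau)$. This proves (8).

Now fix a round $t$ and a constant $A\ge1$. Let $R=Ab_{t-1}$ and $U=\{u\in\mathbb R^S:|u|_2\le R\}$. For large $n$ we have $\tau\le R\le1$, and $h_t\ge\tau$ if $\chi=1$. In Steps 1–3 the constants do not depend on $A$ or $C_0$, although the required size of $n$ may.

**Step 1: single machines.** We apply Lemma 1 to the following families.

- $X_lX^{\mathrm T}u/R$, and also $G_{l,u}/R$ if $\chi=0$. Both are at most $C|X_l||X^{\mathrm T}u|/R$ in absolute value, so Assumption A allows $\sigma^2=1$.
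- $\psi'(\epsilon-X^{\mathrm T}u)$. Assumption D and Lemma 3 allow $\sigma^2=1$.
- $G_{l,u}$, if $\chi=1$. Assumption NS allows $\sigma^2=R$.
- $\mathcal K\{(\epsilon-X^{\mathrm T}u-x_k)/h_t\}$, if $\chi=1$. This is bounded, and nonzero with probability at most $Ch_t$, so we may take $\sigma^2=h_t$.

For the second and third items, the condition on $F_u$ follows from (2). For the others, Lipschitz continuity gives $F_u\le Cn^{-1}\cdot s^{-1}\sum_{i\in S}|X_i|(1+|X_l|)$, and the condition follows from Assumption A and Jensen's inequality.

By Assumptions D–F, the mean of $\psi'(\epsilon-X^{\mathrm T}u)$ is $\mathbb E\psi'(\epsilon)+O(R)$, and the $k$th kernel estimate has mean

$$\mathbb E\int\mathcal K(y)f(x_k+X^{\mathrm T}u+h_ty)\,dy=f(x_k)+O(R).$$

Take a union bound over $l$ and $k$. With probability tending to one, for all $j$, $l$ and $u\in U$,

$$\begin{aligned}|(\widehat\Sigma-\Sigma)u|_\infty&\le CR\sqrt\tau,\\|P_jG_{l,u}-\mathbb EG_{l,u}|&\le C\big(R\sqrt\tau+\chi\sqrt{R\tau}\big),\\|\widehat H_j-H|&\le C\big(R+\sqrt\tau+\chi\sqrt{\tau/b_{t-1}}\big)=o(1).\end{aligned}\tag{9}$$

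**Step 2: the medians.** Work on the intersection of this event with that of Lemma 2. It depends on the data alone. Suppose that $u=\widehat\beta^{(t-1)}-\beta^*$ lies in $U$.

The honest machines form a strict majority, so $\widehat H$ obeys the last bound in (9). In particular $\widehat H\ge H/2$.

After multiplication by $\widehat H$, coordinate $l$ of an honest gradient report equals $P_jG_{l,u}-P_j\{X_l\psi(\epsilon)\}$. Each set of machines counted in Lemma 2 is still a strict majority after the Byzantine machines are removed. A one-sided bound satisfied by a strict majority is satisfied by the median. Therefore, for every $l$,

$$|\widehat H\widetilde g_l-\mathbb EG_{l,u}|\le C\big(a/\sqrt s+R\sqrt\tau+\chi\sqrt{R\tau}\big),\tag{10}$$

where the expectation is taken with $u$ held fixed.

**Step 3: recentring.** Put $\kappa=H/\widehat H$ and

$$\beta^\circ=\widehat\beta^{(t-1)}-\kappa u=\beta^*+(1-\kappa)u\in\mathbb R^S.$$

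The gradient at $\beta^\circ$ of the quadratic part of (1) is

$$w=\widetilde g-\kappa\widehat\Sigma u=\widehat H^{-1}(\widehat H\widetilde g-H\Sigma u)-\kappa(\widehat\Sigma-\Sigma)u.$$

By (8)–(10) and Lemma 3,

$$\begin{aligned}\sqrt s\,|w|_\infty&\le C\big\{a+\sqrt sR(R+\sqrt\tau)+\chi\sqrt{s\tau R}\big\}\le C(1+A^2\theta_t+\chi\sqrt A)\,b_t,\\\sqrt s\,|\beta^\circ-\beta^*|_2&\le C\sqrt s\,R\,|\widehat H-H|\le C(A^2\theta_t+A)\,b_t.\end{aligned}$$

The covariance condition of Lemma 4 holds by the first line of (9), homogeneity and $s\tau\to0$. So, for a suitable constant $C_*\ge1$, Lemma 4 applies whenever

$$C_0\ge C_*(1+A^2\theta_t+\chi\sqrt A).\tag{11}$$

In that case $\widehat\beta^{(t)}$ is unique and lies in $\mathbb R^S$. Since $A^2\theta_t\le C_0$ and $\|\Sigma_{S\times S}^{-1}\|_\infty\ge\rho$, the triangle inequality gives, after enlarging $C_*$,

$$|\widehat\beta^{(t)}-\beta^*|_2\le C_*(C_0+A)b_t,\qquad|\widehat\beta^{(t)}-\beta^*|_\infty\le C_*(C_0+A)\|\Sigma_{S\times S}^{-1}\|_\infty\frac{b_t}{\sqrt s}.\tag{12}$$

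**Step 4: induction.** The initial error is at most $A_0b_0$, and it lies in $\mathbb R^S$ with probability tending to one. Define $A_t=C_*(C_0+A_{t-1})$ and use $A=A_{t-1}$ in round $t$. By (12), it only remains to check (11).

For $t=1$, (11) holds for large $C_0$ because $\theta_1=O(1)$. For $t\ge2$ we have $A_{t-1}^2\theta_t\to0$. If $\chi=0$, any $C_0>C_*$ then suffices. If $\chi=1$, take $C_0\ge A_0$, so that $\sqrt{A_{t-1}}\le(2C_*)^{T/2}\sqrt{C_0}$, and (11) again holds for large $C_0$. Intersecting the events of the $T$ rounds proves both theorems. ∎

## Appendix C Proof of Proposition 1

**Part 1.** Take the square loss, $p=s=1$, $X\equiv1$, $\alpha_n=0$, $\widehat\beta^{(0)}=\beta^*$, $r_n=1/n$ and $m=\lfloor n/\log^2n\rfloor$. Then $b_1=O(n^{-1}\log^{3/2}n)$, and $\widehat\beta^{(1)}-\beta^*$ is within $\lambda_1$ of the median of the $P_j\epsilon$.

Fix $q\in(2,3)$. Let $\epsilon$ be a standard normal variable plus an independent centred compound Poisson variable with Lévy density $x^{-1-q}$ on $[1,\infty)$. All its moments of order below $q$ are finite. The characteristic function $\varphi_n(y)$ of $\sqrt nP_j\epsilon$ has modulus at most $e^{-y^2/2}$, and this modulus has a positive limit. For $y>0$ its argument is

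$$-n^{1-q/2}y^q\int_{y/\sqrt n}^\infty(x-\sin x)x^{-1-q}\,dx.$$

The integral increases to a finite positive limit. The inversion formula of Gil-Pelaez (1951) and dominated convergence give

$$\mathbb P(P_j\epsilon\le0)=\frac12-\frac1\pi\int_0^\infty\frac{\operatorname{Im}\varphi_n(y)}y\,dy\ge\frac12+2\zeta,\qquad\zeta=cn^{1-q/2}.$$

The density of $\sqrt nP_j\epsilon$ is at most one, so $\mathbb P(\sqrt nP_j\epsilon\le-\zeta)\ge\frac12+\zeta$. Since $m\zeta^2\to\infty$, Hoeffding's inequality shows that the median is at most $-cn^{(1-q)/2}$ with probability tending to one. This is of larger order than $b_1$.

**Part 2.** By Assumptions A and B and the Paley–Zygmund inequality, $\mathbb P(|X|_2\ge c\sqrt p)\ge c$. Use (2) with $\nu=0$, $u=0$ and $d=D/(c\sqrt p)$. By independence, for every $D>0$,

$$\mathbb E\sup_{|x|\le D}|\psi'(\epsilon+x)-\psi'(\epsilon)|^2\le CD/\sqrt p.$$

Under Assumption NS, averaging over $l$ gives the same bound for $\psi$, which is not constant because $H>0$. Hence either $p$ is bounded, or $\chi=0$ and $\psi'\equiv H$.

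Let $\chi=0$. In Step 4, the choice of $C_0$ depends on $A_0$ only through $A_0^2\theta_1$. If $p$ is bounded, then $\theta_1=O(\tau/b_1)=o(1)$. If $\psi'\equiv H$, then $\widehat H=H$ and $G_{l,u}=HX_lX^{\mathrm T}u$, so the remainder in Lemma 3 vanishes. Apply (7) on a $\frac12$-net of the unit sphere of $\mathbb R^S$, which needs at most $5^s$ points. This replaces $\sqrt\tau$ by $\sqrt{(s+\log n)/n}$ in the first two lines of (9). Thus $\theta_1$ may be replaced by

$$\frac{\sqrt s\,b_0}{b_1}\sqrt{\frac{s+\log n}n}\le\frac{\theta_1}{\sqrt{\log n}}+O\Big(\frac\tau{b_1}\Big)=o(1).$$

In both cases any $C_0>C_*$ works.

Let $\chi=1$, so that $p$ is bounded. Steps 1 and 2, and the bounds on $w$ and $\beta^\circ$ in Step 3, remain valid when $U$ is a ball in $\mathbb R^p$. The smallest eigenvalue of $\widehat\Sigma$ is then at least $\rho/2$. For any $C_0$, the optimality conditions give $|\widehat\beta^{(t)}-\beta^\circ|_2\le C(\lambda_t+|w|_\infty)$. So an error $O(b_{t-1})$ becomes an error $O(b_t)$, which proves (5).

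**Part 3.** Take the absolute deviation loss, $\beta^*=(1,0)^{\mathrm T}$ and $X=(\xi,1)^{\mathrm T}$, where $\xi$ is a uniform random sign. Let $\epsilon$ have median zero and a smooth density satisfying Assumption E, with $f(0)>0$ and $f'(0)\ne0$. Put $\alpha_n=0$, $m=\lfloor\sqrt n\rfloor$, $r_n=\tau^{1/3}$ and $u=\widehat\beta^{(0)}-\beta^*=(Ar_n,0)^{\mathrm T}$. All assumptions hold with $\nu=0$. Moreover $a=o(r_n^2)$, $\lambda_1\sim C_0r_n^2$ and $\mathbb EG_{2,u}\sim f'(0)A^2r_n^2$. By (10), with probability tending to one,

$$|\widetilde g_2|\ge(cA^2-C\sqrt A)\,r_n^2.$$

Suppose $\widehat\beta_2^{(1)}=0$, and put $v=\widehat\beta_1^{(1)}-\widehat\beta_1^{(0)}$. Optimality gives $|v+\widetilde g_1|\le\lambda_1$ and $|\widehat\Sigma_{21}v+\widetilde g_2|\le\lambda_1$. The first inequality yields $v=O(r_n)$. Since $\widehat\Sigma_{21}=O(\sqrt\tau)=o(r_n)$, the second yields $|\widetilde g_2|\le(C_0+o(1))r_n^2$. For any fixed $C_0$, this is a contradiction once $A$ is large.

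In particular, let $A$ be an unbounded random positive integer independent of the data. Then Assumption C holds, but for no fixed $C_0$ does the probability of (4) tend to one. ∎
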